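# Optimal Label and Feature Protection against Auxiliary Records in Two-party Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-party split learning when each party may already know a small random fraction $\beta$ of the other party's records. Leakage is the variance of the remaining records that an attacker can explain. We first give a linear attack that applies to every interactive protocol. It shows that, if the features are well protected, label leakage is essentially at least the gradient signal that the protocol delivers. We then determine, up to constant factors and for every data distribution, the optimal trade-off between the label leakage $\ell_Y$ and the feature leakage $\ell_X$ of an accurate protocol:
$$\ell_X\,\ell_Y\asymp\beta^2\ln^2\frac{1}{\max(\ell_X,\ell_Y)}.$$
In particular, the best guarantee available to both parties is $\Theta(\beta\ln(1/\beta))$. The lower bound holds for every sample size, dimension and amount of communication. For large samples it is attained by a new protocol that uses no cryptography and adds arbitrarily little noise.

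## 1 Introduction

In vertical federated learning, two organizations hold different attributes of the same people. An advertising platform may know what its users viewed, while a merchant knows which of them made a purchase. *Split learning* [3] lets them train one network. The *passive party*, which holds the features, sends intermediate activations, and the *active party*, which holds the labels, returns gradients.

Li et al. [1] showed that these gradients reveal the labels. They asked for the best trade-off between protection and gradient accuracy, and solved a Gaussian relaxation of that problem for additive noise. Their aim is to limit leakage on average over the training set, and their attacker has no side information about individual examples [2]. They left open which other attacks exist and how well they can be resisted.

A real attacker often knows a few labels, for example from its own customers. Differential privacy covers this case by protecting against an attacker who knows every record but one, and it is known to be costly for two parties [7]. But a violation of differential privacy does not give an attack to someone who knows one percent of the data. We therefore ask how much *every* accurate protocol must leak to such an attacker.

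In this work we answer this question.

- **A universal attack (Theorem 1).** Any protocol that makes progress on the gradient creates correlations among one party's records. A linear predictor turns these correlations and a few known records into guesses of the other records.
- **A lower bound (Theorem 2).** Interaction can divide the leakage between the parties, but the product of the two leakages is at least of order $\beta^2\ln^2(1/\max(\ell_X,\ell_Y))$.
- **An optimal protection method (Theorems 3 and 4).** The parties take turns pairing groups of records that look the same to them. This matches the lower bound along the whole trade-off curve.

Our attackers know the data distribution and have unlimited computation, like the worst-case attacker of [1]. The results thus describe what can be achieved without computational assumptions.

### 1.1 Related work

**Uncovering the records.** Many attacks on split learning are known [1, 2, 4, 5], and Fu et al. [4] showed experimentally how useful a few auxiliary labels are. These attacks target particular protocols. Dinur and Nissim [6] reconstruct a database from many noisy answers, whereas we need only one gradient to be computed.

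For general two-party protocols, McGregor et al. [7] proved that accurate inner products violate differential privacy. Haitner et al. [8] gave an attack that predicts one entry from all the others. Hadar et al. [9] bound accuracy by the total information in the transcript. Auddy et al. [10] obtain minimax rates for differentially private vertical regression. None of these results forces an individual record to leak when $\beta$ is small, and Theorem 3 shows that this leakage can in fact vanish with $\beta$.

**Protection methods.** Gradient perturbation [1, 11] pays for privacy with accuracy. Other methods reveal linear projections [12] or hide a gradient in a secret linear combination [13]. A single move of our protocol resembles curated bags [14] and the block-sign protocol of [15]. To our knowledge, alternating such moves and analyzing the resulting leakage are new. Protection that relies on the randomness of the data is studied as noiseless privacy [16].

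**Techniques.** The link between correlations and sparse observations also underlies the pinning lemma [17]. Our lower bound follows the method of separately convex functions of Burkholder [18] and Aumann and Hart [19], used for interactive communication in [20]. Its logarithm resembles those produced by staircase laminates [21]. Our contribution here is a matrix potential suited to the problem.

## 2 Label leakage in two-party learning

We first define the utility and leakage of an arbitrary protocol, and then describe the attack.

### 2.1 Computing a gradient for binary classification

The passive party holds $X=(X_1,\dots,X_n)$ and the active party holds $Y\in\{0,1\}^n$. The pairs $(X_i,Y_i)$ are i.i.d. Let $p_i=\Pr(Y_i=1\mid X_i)$ and $p=(p_1,\dots,p_n)$.

Fix a public model with predictions $\tilde p_i$. Let $\phi(X_i)\in\mathbb R^D$ be the gradient of its logit with respect to the parameters, and assume that $\phi$ is bounded. The gradient of the cross-entropy loss is $\nabla=\sum_i(\tilde p_i-Y_i)\phi(X_i)$. Put
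$$x_i=\phi(X_i)-\mathbb E[\phi(X_i)\mid p_i],\qquad y_i=Y_i-p_i,\qquad S=\sum_i y_ix_i,$$
and scale $\phi$ so that $\|x_i\|\le1$. Then $\nabla+S$ is a function of $X$ plus a function of $(Y,p)$. So $S$ is the part of the gradient that couples the two datasets. Its *signal power* is $\sigma^2=\mathbb E\|S\|^2/n$.

**Protocols.** A protocol consists of finitely many messages of any length. Each is a randomized function of the sender's data and the earlier messages. The transcript $T$ includes any public coins. The *utility* is
$$\gamma=\sigma^2-\frac1n\inf_{F_1,F_2}\mathbb E\|S-F_1(X,T)-F_2(Y,p,T)\|^2,$$
where $F_1,F_2$ are square integrable.

Suppose the passive party obtains $\widehat\nabla$ with *noise power* $P=\mathbb E\|\widehat\nabla-\nabla\|^2/n$. Then $\gamma\ge\sigma^2-P$. If $\widehat\nabla$ is unbiased given the data, as in [1], shrinking the corresponding estimate of $S$ gives $\gamma\ge\sigma^4/(\sigma^2+P)$.

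**Leakage.** Let $J$ contain each index independently with probability $\beta$, independently of the data and the protocol. When attacking record $i$, a party knows the set $J\setminus i$ and the other party's records in it. Define
$$\ell_Y(\beta)=\frac1n\sum_i\mathbb E\big(\mathbb E[y_i\mid X,T,Y_{J\setminus i}]\big)^2,\qquad
\ell_X(\beta)=\frac1n\sum_i\mathbb E\big\|\mathbb E[x_i\mid Y,p,T,X_{J\setminus i}]\big\|^2 .$$
Each is the largest reduction in mean squared error that an attack can achieve over a prediction from $p_i$ alone.

The feature attacker is given $p$, which idealizes the predictions that the active party sees in split learning. When features and labels are independent, $p$ is constant and the task is the classical two-party inner product.

Label leakage also controls the detection error of [1], which is the average of the false positive and false negative rates. If $\mathrm{err}_i$ is its optimal value given $p_i$, then
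$$\ell_Y\le\frac1n\sum_i\mathbb E\big[p_i(1-p_i)(1-2\,\mathrm{err}_i)\big]\le\frac12\sqrt{\ell_Y}.\tag{1}$$

### 2.2 Covariance-based uncovering method

Consider the $n\times n$ covariance matrices of the $x_i$ and of the $y_i$ given $(p,T)$. The attack rests on two observations, proved as Lemmas 2 and 3.

- **Observation 1.** The error that remains in $S$ is the trace of the product of these matrices. To reduce it, a protocol must reveal individual records or correlate them.
- **Observation 2.** Correlations allow known records to predict unknown ones.

Specifically, let $b_i=\mathbb E[y_i\mid p,T]$, let $G$ be the label covariance with its diagonal set to zero, and let $H=(G+I/\beta)^{-1}$. The attacker predicts
$$\hat y_i=b_i-\frac1\beta\sum_{j\in J\setminus i}\frac{H_{ij}}{H_{ii}}\,(y_j-b_j).\tag{2}$$
The feature attack is the same with $x$ in place of $y$.

**Theorem 1.** *For every protocol and all $\alpha,\beta\in(0,1/2]$,*
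$$\gamma\le\frac{\ell_Y(\beta)}{1-\beta}+\frac{2\,\ell_X(\alpha)}{\alpha\beta}.$$
*The same holds with $X$ and $Y$ exchanged.*

The coefficient of $\ell_Y$ is sharp as $\beta\to0$. If $\|x_i\|=1$, sending some of the labels in the clear gives $\gamma=\ell_Y$ and $\ell_X=0$. For such data, a defense can substantially improve on this trivial method only by leaking features.

## 3 Protecting against all uncovering methods

### 3.1 Formulating the protection objective

From now on both attackers know a fraction $\beta$, and we write $\ell_X,\ell_Y$ for $\ell_X(\beta),\ell_Y(\beta)$. Assume $\sigma>0$. We keep the noise power constraint of [1], but optimize over all protocols. We ask for which budgets $(\lambda_X,\lambda_Y)$ some protocol satisfies
$$\ell_X\le\lambda_X,\qquad\ell_Y\le\lambda_Y,\qquad P\le\sigma^2/2.\tag{3}$$

Theorem 1 uses only the final covariance matrices. A stronger bound comes from the fact that each message changes only one of them. Informally, the two matrices must then pass through many scales before they become orthogonal, and each scale adds leakage.

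**Theorem 2.** *For every $\beta\in(0,1/2]$, every protocol with $\gamma>0$ satisfies*
$$\sqrt{\ell_X\ell_Y}\ \ge\ \frac{\gamma\beta}{92}\,\ln\frac{\gamma^3}{500\max(\ell_X,\ell_Y)}.$$

### 3.2 Optimizing the objective

We first describe the protocol for data in finite alphabets. It maintains a list of *groups*, each an ordered tuple of record indices. For every group, each party privately holds a *bag*, which is a vector of counts over its own alphabet. Initially each record is a group, and its two bags contain its two symbols.

In a **move**, one party acts as follows.

1. It sorts the groups into classes according to its own bags, and retires one uniformly random group from each class of odd size.
2. It pairs the remaining groups uniformly at random within each class. It announces the pairs in random order and with random orientations.
3. Each pair is concatenated into a new group. The mover keeps the common bag of the pair, and the other party adds its two bags.

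In **alternating pairing** with parameters $(j,k)$, one party is the *leader* and begins with $j$ moves. There are then $k$ rounds, each consisting of a move by the other party and a move by the leader. Finally, the leader announces its bags for all remaining and retired groups.

A group with bags $\mathbf a,\mathbf b$ has contingency table $\mathbf a\mathbf b^T$. This is true initially and is preserved because $\mathbf a\mathbf b^T+\mathbf a'\mathbf b^T=(\mathbf a+\mathbf a')\mathbf b^T$. The other party therefore learns the **exact** contingency table of the dataset.

For general data, we round $\phi(X_i)$ without bias and run the protocol on batches of records with similar $p_i$.

**Theorem 3.** *Let $j,k\ge0$ be integers with $1/32<\beta2^{j+k}\le1/16$, and let either party be the leader. For every data distribution, every $\varepsilon>0$ and all sufficiently large $n$, there is a protocol with $O(k+1)$ messages such that:*

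- *the passive party obtains an unbiased gradient with $P\le\varepsilon$;*
- *the leader's records have leakage at most $(3k+134)\,2^{j}\beta+\varepsilon$;*
- *the other party's records have leakage at most $6k\,2^{-j}\beta+\varepsilon$.*

*The batches can be formed from any fixed predictor sufficiently close to $\Pr(Y_i=1\mid X_i)$ in $L^1$.*

Together these results solve (3).

**Theorem 4.** *There are constants $c,C>0$, depending only on $\sigma$, with the following property. Let $\beta\in(0,1/2]$ and $0<\lambda=\max(\lambda_X,\lambda_Y)\le c$.*

- *If $\lambda_X\lambda_Y\le c\,\beta^2\ln^2(1/\lambda)$, then (3) is infeasible for every $n$.*
- *If $\lambda_X\lambda_Y\ge C\,\beta^2\ln^2(1/\lambda)$, then (3) is feasible for all large $n$, even with arbitrarily small $P$.*

With equal budgets, the optimal leakage is $\Theta(\beta\ln(1/\beta))$ as $\beta\to0$. Measured by explained variance, each known record then exposes about $\ln(1/\beta)$ further records.

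## 4 Consequences for training

In ordinary split learning, the narrow cut layer already limits feature leakage. Let $\mathcal I=I(X;T\mid Y,p)$, measured in nats. It is at most the number of bits sent by the passive party.

**Corollary 1.** *Let $\beta\le1/2$, and suppose $\mathbb E[e^{\langle v,x_i\rangle}\mid p_i]\le e^{\kappa\|v\|^2/2}$ for all $v$. Then*
$$\gamma\le\frac{\ell_Y}{1-\beta}+\frac{16\,\kappa\,\mathcal I}{\beta n}.$$

Suppose that $\kappa=O(1/D)$, so that the $x_i$ are spread over $D$ directions. With a cut layer of $d$ fixed-precision numbers and $E$ epochs, the last term is $O(dE/(\beta D))$, whatever the active party sends back. If this term is small, $\|x_i\|=1$, and the gradient is accurate, then the attack explains nearly a $1-\beta$ fraction of the variance of the $y_i$.

The bound also applies to protocols that never compute a gradient.

**Corollary 2.** *Let $X_i$ be uniform on the unit sphere of $\mathbb R^D$, $D\ge2$, and let $Y_i$ have logit $\langle\theta,X_i\rangle$ for an unknown $\theta\in[-1,1]^D$. Let $\beta\le1/2$. Suppose a protocol has $\ell_Y\le\lambda$ and $\mathcal I\le\mathcal I_0$ for every $\theta$. Then any estimate computed by either party satisfies*
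$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ \ge\ D^2\Big/\Big(\frac{n\lambda}{1-\beta}+\frac{16\,\mathcal I_0}{\beta(D-1)}+\frac n{4D}+\pi^2D\Big).$$

A model stored partly on each side is covered by having the passive party send its part and counting those bits in $\mathcal I_0$.

## 5 Conclusion

We determined the optimal trade-off between label and feature leakage for attackers who know a random fraction of the records. Two limitations remain. The weights in (2) need not be efficiently computable. Also, Theorem 3 is asymptotic, and its batch size grows rapidly with $D$ and $1/\beta$. Finding the optimal trade-off when $n$ is polynomial in $D$ is an open problem.

## Appendix

### A.1 Proof of Theorem 1

Let $\mathcal F_t$ be generated by $p$ and the first $t$ messages, and let $\mathcal F$ be generated by $(p,T)$. The first lemma is the standard rectangle property.

**Lemma 1.** *Given $\mathcal F_t$, the datasets $X$ and $Y$ are independent. A message does not change the conditional law of its receiver's data.*

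*Proof.* Independence holds at $t=0$ because the law of $Y$ given $X$ depends only on $p$. Suppose it holds at time $t$. Given $\mathcal F_t$, the sender's data and the next message are jointly independent of the receiver's data. Conditioning on that message gives both claims. ∎

Define matrices $A_t,B_t$ with unit diagonals and with off-diagonal entries
$$(A_t)_{ij}=\mathbb E[\langle x_i,x_j\rangle\mid\mathcal F_t],\qquad(B_t)_{ij}=\mathbb E[y_iy_j\mid\mathcal F_t].$$
Each is a Gram matrix plus a nonnegative diagonal, and so is positive semidefinite (PSD). They are bounded martingales with $A_0=B_0=I$. By Lemma 1, **each message changes only one of them**.

Let $A,B$ be their final values. Put $a_i=\mathbb E[x_i\mid\mathcal F]$ and $b_i=\mathbb E[y_i\mid\mathcal F]$, and let $M_X,M_Y$ be the Gram matrices of the $a_i$ and of the $b_i$. The matrices $\Sigma_X=A-M_X$ and $\Sigma_Y=B-M_Y$ are conditional covariances plus nonnegative diagonals, so they are PSD. Let $G_X,G_Y$ be their off-diagonal parts.

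**Lemma 2.** $\mathbb E\operatorname{tr}(\Sigma_X\Sigma_Y)\le n(1-\gamma)$.

*Proof.* Let $S^\circ=\sum_i(y_i-b_i)(x_i-a_i)$. Then $S-S^\circ$ has the form $F_1+F_2$. By Lemma 1, $S^\circ$ is orthogonal to every function of that form. Hence $n\gamma=\mathbb E\|S\|^2-\mathbb E\|S^\circ\|^2$.

Put $v_i=\mathbb E[\|x_i\|^2\mid\mathcal F]\le1$ and $w_i=\mathbb E[y_i^2\mid\mathcal F]\le1$. The terms of $S$ are independent and centered, so $\mathbb E\|S\|^2=\sum_i\mathbb E\,v_iw_i$. Also,
$$\mathbb E[\|S^\circ\|^2\mid\mathcal F]=\operatorname{tr}(G_XG_Y)+\sum_i(v_i-\|a_i\|^2)(w_i-b_i^2),$$
$$\operatorname{tr}(\Sigma_X\Sigma_Y)=\operatorname{tr}(G_XG_Y)+\sum_i(1-\|a_i\|^2)(1-b_i^2).\tag{4}$$
The $i$th summand in (4) exceeds the one above it by
$$1-v_iw_i-\|a_i\|^2(1-w_i)-b_i^2(1-v_i)\le1-v_iw_i.$$
Summing and taking expectations proves the lemma. ∎

For $s\ge-1$, let $\psi_\beta(s)=\beta(1-\beta)s^2/(1+\beta s)$.

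**Lemma 3.** *We have*
$$n\ell_Y(\beta)\ge\mathbb E[\operatorname{tr}M_Y+\operatorname{tr}\psi_\beta(G_Y)]\qquad\text{and}\qquad n\ell_Y(\beta)\ge\mathbb E\operatorname{tr}\psi_\beta(B-I).$$
*The same bounds hold for $\ell_X$, with $M_X,G_X,A$.*

*Proof.* All expectations in this proof are conditional on $\mathcal F$. Take $(m_i,G)=(b_i,G_Y)$ for the first bound and $(m_i,G)=(0,B-I)$ for the second. Let $e_i=y_i-m_i$. In both cases $\mathbb Ee_i^2=\mathbb Ey_i^2-m_i^2\le1$ and $\mathbb Ee_ie_j=G_{ij}$ for $i\ne j$. Thus $G\succeq-I$, and $H=(G+I/\beta)^{-1}$ exists.

Let $z_j=e_j\mathbf 1\{j\in J\}/\beta$, and predict $\hat y_i=m_i-\sum_{j\ne i}H_{ij}z_j/H_{ii}$. Consider the vector $z$ with its $i$th entry replaced by $e_i$. Its second-moment matrix agrees with $H^{-1}$ off the diagonal. Its diagonal is at most $1/\beta$, and equals $\mathbb Ee_i^2$ at position $i$. The error $y_i-\hat y_i$ is the inner product of this vector with $H_{i\cdot}/H_{ii}$. Therefore
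$$\mathbb E(y_i-\hat y_i)^2\le\frac1{H_{ii}}+\mathbb Ee_i^2-\frac1\beta .$$
Let $\nu_i=H_{ii}/\beta=((I+\beta G)^{-1})_{ii}$. Jensen's inequality and $G_{ii}=0$ give $\nu_i\ge1$, and $G\succeq-I$ gives $\nu_i\le1/(1-\beta)$. The reduction in error is thus at least
$$m_i^2+\frac{\nu_i-1}{\beta\nu_i}\ge m_i^2+\frac{1-\beta}\beta(\nu_i-1).$$
Since $\operatorname{tr}G=0$,
$$\sum_i(\nu_i-1)=\operatorname{tr}\big[(I+\beta G)^{-1}-I+\beta G\big]=\operatorname{tr}\big[\beta^2G^2(I+\beta G)^{-1}\big].$$
Averaging over $\mathcal F$ gives both bounds. For features, replace products by inner products. ∎

Lemma 2 and (4) imply
$$n\gamma\le\mathbb E\big[\operatorname{tr}M_X+\operatorname{tr}M_Y-\operatorname{tr}(G_XG_Y)\big].\tag{5}$$
We claim that for $s,t\ge-1$,
$$-st\le\frac{\beta s^2}{1+\beta s}+\frac{t^2}{\beta(1+\alpha t)}.\tag{6}$$
We may assume $st<0$. If $\beta s\le3$ and $\alpha t\le3$, then $(1+\beta s)(1+\alpha t)\le4$, and the AM–GM inequality gives (6). If $\alpha t>3$, the last term is at least $3t/(4\alpha\beta)\ge t\ge-st$. If $\beta s>3$, put $\tau=-t\in(0,1]$. The right side is then at least
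$$s-\frac{1-\tau^2}\beta\ge s-\frac{2(1-\tau)}\beta\ge\tau s.$$

Now $\operatorname{tr}(G_XG_Y)=\sum_{k,l}\omega_{kl}s_kt_l$, where $s_k,t_l$ are the eigenvalues of $G_Y,G_X$. The weights $\omega_{kl}$ are the squared inner products of their eigenvectors, and form a doubly stochastic matrix. Averaging (6) with these weights gives
$$-\operatorname{tr}(G_XG_Y)\le\frac{\operatorname{tr}\psi_\beta(G_Y)}{1-\beta}+\frac{\operatorname{tr}\psi_\alpha(G_X)}{\alpha(1-\alpha)\beta}.$$
Substitute this into (5) and apply Lemma 3. The argument is symmetric in the two parties. ∎

### A.2 Proof of Theorem 2

For arbitrary PSD matrices $A,B$ and $K>0$, write
$$C=A+B,\qquad R=(I+C/K)^{-1},\qquad U_K(A,B)=\operatorname{tr}(ARBR).$$
The function $U_K$ is a version of $\operatorname{tr}(AB)$ that discounts eigenvalues above $K$.

**Lemma 4.** *For $0<L_0\le L$, the potential*
$$\Phi(A,B)=\int_{L_0}^LU_K(A,B)\,\frac{dK}K-5L^2\ln\det\Big(I+\frac{A+B}L\Big)$$
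*is convex in each argument when the other is fixed.*

*Proof.* By symmetry, fix $B$ and replace $A$ by $A+s\Delta$, with $\Delta$ symmetric. Then $R$ becomes $R+sR_1+s^2R_2+O(s^3)$, where
$$R_1=-R\Delta R/K,\qquad R_2=R\Delta R\Delta R/K^2\succeq0.$$
Since $A=C-B$ and $RCR=K(R-R^2)$, we have $U_K=K\operatorname{tr}(B(R-R^2))-\operatorname{tr}(BRBR)$. Its coefficient of $s^2$ is
$$K\operatorname{tr}\big(B(R_2-R_1^2)\big)-2K\operatorname{tr}(BR_2R)-2\operatorname{tr}(R_2BRB)-\operatorname{tr}(BR_1BR_1).$$
Put $q_K=K\operatorname{tr}(CR_2)$. We bound the four terms using $0\preceq B\preceq C$.

- Since $R^2\preceq R$, we have $R_1^2\preceq R_2$. The first term is nonnegative.
- By Cauchy–Schwarz and $RBR\preceq RCR\preceq C$, we have $|\operatorname{tr}(BR_2R)|^2\le\operatorname{tr}(BR_2)\operatorname{tr}(RBRR_2)\le\operatorname{tr}(CR_2)^2$. The second term is at least $-2q_K$.
- Since $R\preceq(I+B/K)^{-1}$, we have $BRB\preceq KB\preceq KC$. The third term is at least $-2q_K$.
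- Since $RCR\preceq KR$, we have $R_1BR_1\preceq R_1CR_1\preceq KR_2$. The fourth term is at least $-q_K$.

The coefficient is therefore at least $-5q_K$.

Work in an eigenbasis of $C$, and let $r_i$ be the eigenvalues of $R$. They satisfy $K\,\partial r_i/\partial K=r_i(1-r_i)$. Hence
$$q_K=\sum_{i,j}\Delta_{ij}^2\,r_i(1-r_i)r_j=\frac K2\,\frac\partial{\partial K}\sum_{i,j}\Delta_{ij}^2r_ir_j .$$
So the integral in $\Phi$ has $s^2$ coefficient at least $-\frac52\sum\Delta_{ij}^2r_ir_j$, evaluated at $K=L$. The determinant term has coefficient exactly $+\frac52\sum\Delta_{ij}^2r_ir_j$ at $K=L$. ∎

**Lemma 5.** *For PSD matrices $A,B,E,E'$,*
$$U_K(A+E,B+E')\le\operatorname{tr}(AB)+3K(\operatorname{tr}E+\operatorname{tr}E').$$

*Proof.* The derivative of $U_K$ in its first argument, in direction $E$, is
$$\operatorname{tr}(ERBR)-\tfrac2K\operatorname{tr}(ERBRAR).$$
Both $R^{1/2}AR^{1/2}$ and $R^{1/2}BR^{1/2}$ have operator norm at most $K$, and $\|R\|\le1$. So the derivative is at most $3K\operatorname{tr}E$ at every PSD pair. The same holds in the second argument. It remains to prove $U_K(A,B)\le\operatorname{tr}(AB)$.

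Let $W=[A^{1/2}\ \ B^{1/2}]$ and $M=W^TW$. Since $WW^T=C$, we have $W^TRW=f(M)$, where $f(u)=u/(1+u/K)$. Let $\Pi$ project onto the first $n$ coordinates. Reading off the off-diagonal blocks gives
$$\|M\Pi-\Pi M\|_F^2=2\operatorname{tr}(AB),\qquad\|f(M)\Pi-\Pi f(M)\|_F^2=2U_K(A,B).$$
In an eigenbasis of $M$, with eigenvalues $\mu_i$, these commutators have entries $(\mu_i-\mu_j)\Pi_{ij}$ and $(f(\mu_i)-f(\mu_j))\Pi_{ij}$. The claim follows because $f$ is 1-Lipschitz on $[0,\infty)$. ∎

Return to the matrices of the protocol. We show that for every $\rho\ge1$,
$$\gamma\ln\frac{\gamma}{4e\rho\beta}\le\frac{23}\beta\Big(\rho\,\ell_X+\frac{\ell_Y}\rho\Big).\tag{7}$$
Set $L_0=4/\gamma\ge4$ and $L=1/(\rho\beta)$. We may assume $L\ge L_0$, since otherwise the left side is negative.

Each message is a martingale step in one argument of $(A_t,B_t/\rho)$. Lemma 4 and Jensen's inequality give $\Phi(I,I/\rho)\le\mathbb E\,\Phi(A,B/\rho)$. With $Z=(A-I)+(B-I)/\rho$, this reads
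$$\int_{L_0}^L\big[U_K(I,I/\rho)-\mathbb EU_K(A,B/\rho)\big]\frac{dK}K\le-5L^2\,\mathbb E\ln\det\Big(I+\frac Z{L+1+1/\rho}\Big).\tag{8}$$

*The right side.* The matrix $Z/(L+1+1/\rho)$ has trace zero and eigenvalues $u\ge-1/3$. On this range, $u-\ln(1+u)\le u^2/(1+|u|)$. So the right side is at most $5\,\mathbb E\operatorname{tr}h_L(Z)$, where $h_L(s)=s^2/(1+|s|/L)$.

The function $h_L$ is convex, so $\operatorname{tr}h_L$ is convex on symmetric matrices. Since $h_L(2s)\le4h_L(s)$,
$$\operatorname{tr}h_L(Z)\le2\operatorname{tr}h_L(A-I)+2\operatorname{tr}h_L\big((B-I)/\rho\big).$$
We have $h_L\le h_{1/\beta}$ and $h_L(s/\rho)=h_{1/\beta}(s)/\rho^2$. Moreover $h_{1/\beta}\le2\psi_\beta/\beta$ on $[-1,\infty)$. By Lemma 3, the right side of (8) is at most
$$\frac{20n}\beta\Big(\ell_X+\frac{\ell_Y}{\rho^2}\Big).$$

*The left side.* Directly, $U_K(I,I/\rho)\ge(n/\rho)(1-4/K)$. Write $A=\Sigma_X+M_X$ and $B=\Sigma_Y+M_Y$. Lemmas 5, 2 and 3 give
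$$\mathbb EU_K(A,B/\rho)\le\frac n\rho(1-\gamma)+3Kn\Big(\ell_X+\frac{\ell_Y}\rho\Big).$$
Multiplying (8) by $\rho/n$ and integrating, we obtain
$$\gamma\ln\frac L{L_0}-\gamma-3L(\rho\ell_X+\ell_Y)\le\frac{20}\beta\Big(\rho\ell_X+\frac{\ell_Y}\rho\Big).$$
Since $L(\rho\ell_X+\ell_Y)\le(\rho\ell_X+\ell_Y/\rho)/\beta$, this proves (7).

By symmetry assume $\ell_X\le\ell_Y$. We may also assume $\ell_Y<\gamma^3/500$, since the theorem is otherwise trivial. Theorem 1 then gives $\ell_X\ge\gamma\beta^2/4$. Choose $\rho=\sqrt{\ell_Y/\ell_X}$, so that $\rho\beta\le2\sqrt{\ell_Y/\gamma}$. Inequality (7) becomes
$$\frac{46}\beta\sqrt{\ell_X\ell_Y}\ge\frac\gamma2\ln\frac{\gamma^3}{64e^2\ell_Y}.$$
As $64e^2<500$, the theorem follows. ∎

### A.3 Proof of Theorem 3

We first analyze one batch of $m$ records in fixed finite alphabets. Assume that the two parties' symbols are independent i.i.d. sequences. Call the attacked party the *owner*. Let $f$ be a vector-valued function of its symbol with $\mathbb Ef=0$. The leakage of $f$ is defined as in Section 2.1.

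**Lemma 6.** *Under alternating pairing, the leakage of $f$ is at most $\Lambda\,\mathbb E\|f\|^2+o(1)\|f\|_\infty^2$. Here $\Lambda=(3k+134)2^j\beta$ if the owner is the leader, and $\Lambda=6k2^{-j}\beta$ otherwise. The term $o(1)$ tends to zero as $m\to\infty$, uniformly over the symbol distributions.*

*Proof.* The *word* of a group is its tuple of the owner's symbols. There are boundedly many possible words and bags, so only $O(1)$ records are retired.

*Step 1: exchangeability.* At any stage, condition on the announced pairings, the other party's data, the retired words, and the empirical distribution $\widehat Q$ of the current words. We claim that the current words are in uniformly random order.

The posterior of the owner's data is proportional to its prior times the probability of the owner's announcements. That probability is zero unless, at each of the owner's moves, paired groups had equal bags and retired groups had distinct bags. When these conditions hold, it depends only on the class sizes. All current groups have the same tree of merges, so permuting their words preserves the conditions, the class sizes and the prior. This proves the claim.

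*Step 2: the limiting word.* Define a law $Q$ recursively, starting from the law of one symbol. A move by the other party replaces $Q$ by $Q\otimes Q$. After a move by the owner, the new law is obtained by drawing one word from $Q$ and then a second word from $Q$ conditioned on having the same bag.

At every stage, $\widehat Q-Q\to0$ in probability, uniformly over the symbol distributions. Indeed, consider a uniformly random pairing of $r$ objects of boundedly many types. By a second-moment calculation, its empirical pair distribution is within expected distance $O(r^{-1/2})$ of the product of the empirical type distribution with itself. The owner pairs uniformly within classes. The other party's pairing is uniform relative to the words by Step 1. Both updates of $Q$ are continuous on a compact simplex, so the claim follows by induction.

*Step 3: reduction to one group.* Consider a target record in a final group. Reveal $\widehat Q$, all retired words, and the word of every other final group that meets $J$. This can only increase leakage.

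The remaining groups are the target's group and a random sample of the others, with a fixed positive sampling rate. Their empirical distribution $\widehat Q'$ therefore also approaches $Q$. By Step 1, the target's word has conditional law $\widehat Q'$. Once its own bag is given, the bags of the other groups provide no further information.

The attacker thus faces one word drawn from $\widehat Q'$. It sees the auxiliary symbols in that word, and also its bag if the owner is the leader. The leakage in this experiment is
$$\sup_{\|\hat f\|\le\|f\|_\infty}\mathbb E\big[2\langle f,\hat f\rangle-\|\hat f\|^2\big],\tag{9}$$
where $\hat f$ ranges over predictors. This is $O(\|f\|_\infty^2)$-Lipschitz in total variation, so we may replace $\widehat Q'$ by $Q$.

*Step 4: tokens.* The law $Q$ can be generated on the binary tree of merges as follows. Place $N$ distinct tokens at the root, where $\log_2N$ is the number of moves of the other party. Give the tokens i.i.d. symbols.

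- At a node created by the owner, pass all tokens to both children.
- At a node created by the other party, divide the tokens uniformly into two equal halves.

Use fresh randomness at each node. Each leaf receives one token and displays its symbol. By induction the word has law $Q$, and its bag is the multiset of the token symbols.

Tell the attacker which token is at each auxiliary leaf, and call these tokens *seen*. Also reveal the symbols of a set $\mathcal C$ of tokens. This set consists of all tokens if the owner is the leader, and of the seen tokens otherwise. Let $\pi_c$ be the conditional probability that the target has token $c$. Token positions are independent of token symbols, so the leakage is at most
$$\mathbb E\|f\|^2\cdot\mathbb E\sum_{c\in\mathcal C}\pi_c^2 .$$

Assign each seen token $c$ to the lowest ancestor $v$ of the target below which $c$ is seen. If $v$ divides its tokens, then $\pi_c=0$. Otherwise $v$ was created by the owner. Let it have $N_v$ tokens, and let each child have $M_v$ leaves. Let $s_v$ count the auxiliary leaves under the child containing the target, and let $s_v'$ count those under the other child.

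Condition on the tokens at $v$, on everything outside the target's child, and on the tokens seen inside that child. The tokens of $v$ not seen inside that child are exchangeable. They include $c$, and there are at least $N_v-s_v$ of them. Hence $\pi_c\le2/N_v$ whenever $s_v\le N_v/2$.

At most $s'_v$ tokens are assigned to $v$, and $s_v,s'_v$ are independent. Since $M_v/N_v\le2^{j+k}$, we have $\mathbb Es_v\le N_v/16$. The Chernoff bound gives
$$\Pr(s_v>N_v/2)\le(e/8)^{N_v/2}\le2/N_v^2.$$
So $v$ contributes at most $6\beta M_v/N_v^2$ to $\mathbb E\sum\pi_c^2$.

The same argument at the root shows that every unseen token has $\pi_c\le2/N$, except with probability at most $2/N^2$. Since $\sum_c\pi_c=1$, the unseen tokens contribute at most $4/N$.

*Step 5: summing.* Suppose the owner is the leader. Its first $j$ moves have $N_v=1$ and $M_v=1,2,\dots,2^{j-1}$. Its move in round $t$ has $N_v=2^t$ and $M_v=2^{j+2t-1}$. Also $1/N=2^{-k}<32\cdot2^j\beta$. The total is at most $(6+3k+128)2^j\beta$.

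Otherwise, the owner's move in round $t$ has $N_v=2^{j+t-1}$ and $M_v=2^{j+2t-2}$, and unseen tokens do not count. The total is at most $6k2^{-j}\beta$. ∎

**General distributions.** Fix $\eta>0$. The passive party rounds $\phi(X_i)$ at random to a point $\bar X_i$ of a finite grid, with $\mathbb E[\bar X_i\mid X_i]=\phi(X_i)$ and $\|\bar X_i-\phi(X_i)\|\le\eta$. In bounding leakage, we regard the rounding coins as part of $X_i$. Choose $m$ so that the $o(1)$ in Lemma 6 is at most $\eta$.

Partition $[0,1]$ into finitely many intervals whose interior endpoints are not atoms of $p_i$. Let $q(u)$ denote the interval containing $u$. Let $\mu_v$ be the product of the law of $\bar X_i$ and the law of $Y_i$, each conditioned on $q(p_i)=v$. For intervals of probability zero, choose any product law.

The variables $\bar X_i$ and $Y_i$ are independent given $p_i$. By martingale convergence along nested partitions, a fine enough partition satisfies
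$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\bar X_i,Y_i\mid p_i),\ \mu_{q(p_i)}\big)\le\eta/m.$$
Given a predictor $\hat p$, put $V_i=q(\hat p(X_i))$. If $\hat p$ is close enough in $L^1$, then $\Pr(V_i\ne q(p_i))\le\eta/m$. The triangle inequality for the joint laws gives
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\bar X_i,Y_i\mid p_i,V_i),\ \mu_{V_i}\big)\le3\eta/m.\tag{10}$$

The passive party announces $V=(V_i)$. Records with equal $V_i$ are divided into batches of size $m$, and the leader reveals its symbols for the $O(1)$ leftover records. The parties run alternating pairing on $(\bar X_i,Y_i)$ in all batches in parallel, with independent coins. The party that is not the leader learns $W=\sum_iY_i\bar X_i$. If this is the active party, it sends $W$. The passive party outputs
$$\widehat\nabla=\sum_i\tilde p_i\phi(X_i)-W.$$
This is unbiased and has $P\le\eta^2$.

Consider leakage before $W$ is sent. Given $(p,V)$, the batches are independent, and so are the two datasets. By Lemma 1, an attacker's own data can be dropped from the conditioning. When predicting $\bar X_i$, an auxiliary $X_l$ can be replaced by $\bar X_l$. By (10), the average batch is within total variation $3\eta$ of the setting of Lemma 6.

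Apply that lemma to $\bar X_i$ and $Y_i$, centered at their means under $\mu_{V_i}$. As $\eta\to0$, these functions stay bounded and approach $x_i$ and $y_i$ in $L^2$. Leakage is continuous in total variation by (9). Its square root is 1-Lipschitz in the $L^2$ distance between targets. Since $\|x_i\|,|y_i|\le1$, the stated bounds follow with $\varepsilon/2$ in place of $\varepsilon$, for small $\eta$ and large $n$.

Finally, suppose the active party sends $W$. This leaves $\ell_X$ unchanged. Let $O$ consist of $X$, the earlier transcript, $J$ and $Y_J$. The labels of different batches are independent given $O$, so
$$\sum_iI(Y_i;W\mid O)\le m\,H(W)=O(\log n).$$
On the event $i\notin J$, the attacker's view for record $i$ is $O$. By Pinsker's inequality, sending $W$ therefore increases $\ell_Y$ by at most
$$\frac1{2n(1-\beta)}\sum_iI(Y_i;W\mid O),$$
which tends to zero. ∎

### A.4 Proof of Theorem 4

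A protocol satisfying (3) has $\gamma\ge\gamma_0:=\sigma^2/2$. If $\lambda\le(\gamma_0^3/500)^2$, Theorem 2 gives
$$\sqrt{\lambda_X\lambda_Y}\ge\frac{\gamma_0\beta}{184}\ln\frac1\lambda .$$
This proves the first statement.

For the second, make the party with the larger budget the leader. Let $k\ge0$ be the least integer with $(3k+134)2^{-k}\le8\lambda$. Then $k=O(\ln(1/\lambda))$ and $2^k=O(\ln(1/\lambda)/\lambda)$. The hypothesis implies $\lambda\ge\sqrt C\beta\ln(1/\lambda)$, so $\beta2^k\le1/16$ when $C$ is large. Choose $j\ge0$ with $1/32<\beta2^{j+k}\le1/16$.

By Theorem 3, the leader's leakage is at most $\lambda/2+\varepsilon$. The other party's leakage is at most
$$192\,k2^k\beta^2+\varepsilon=O\big(\beta^2\ln^2(1/\lambda)/\lambda\big)+\varepsilon.$$
Both budgets are met for large $C$ and small $\varepsilon$. ∎

### A.5 Proofs of (1) and the corollaries

**Inequality (1).** Condition on $p_i$, and let $\delta\in[-p_i,1-p_i]$ be the attacker's conditional mean of $y_i$. The quantity $1-2\,\mathrm{err}_i$ is the total variation distance between its views under the two labels. Bayes' rule gives $p_i(1-p_i)(1-2\,\mathrm{err}_i)=\mathbb E|\delta|/2$. Since $\mathbb E\delta=0$,
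$$\mathbb E\delta^2\le(1-p_i)\mathbb E\delta_++p_i\mathbb E\delta_-=\mathbb E|\delta|/2.$$
Averaging gives the lower bound, and Cauchy–Schwarz gives the upper bound. ∎

**Corollary 1.** Let $J_\alpha$ have sampling rate $\alpha$, and put
$$F(\alpha)=\sum_iI(X_i;T\mid Y,p,J_\alpha,X_{J_\alpha\setminus i}).$$
This is the derivative in $\alpha$ of $I(X_{J_\alpha};T\mid Y,p,J_\alpha)$. It is nondecreasing because the $X_i$ are independent given $(Y,p)$. Hence $F(1/2)\le2\int_{1/2}^1F\le2\mathcal I$.

By the Donsker–Varadhan inequality, a law at relative entropy $r$ from the law of $x_i$ given $p_i$ has a mean of squared norm at most $2\kappa r$. Thus $n\ell_X(1/2)\le2\kappa F(1/2)\le4\kappa\mathcal I$. Apply Theorem 1 with $\alpha=1/2$. ∎

**Corollary 2.** Take $\phi(X_i)=X_i$ and $\theta\ne0$. Then $x_i$ is the component of $X_i$ orthogonal to $\theta$. Given $p_i$, it is uniform on a sphere of radius at most one in $D-1$ dimensions. So Corollary 1 applies with $\kappa=1/(D-1)$.

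The score of the full dataset is $\sum_iy_iX_i$. Its component orthogonal to $\theta$ is $S$, and its component along $\theta$ has second moment at most $n/(4D)$. The score of either party's view is the conditional expectation of the full score. By the definition of $\gamma$, the Fisher information $\mathsf J(\theta)$ of that view satisfies
$$\operatorname{tr}\mathsf J(\theta)\le n\gamma+\frac n{4D}.$$
The van Trees inequality [22] bounds the Bayes risk below by $D^2/(\mathbb E\operatorname{tr}\mathsf J(\theta)+\mathsf J_0)$, where $\mathsf J_0$ is the trace of the Fisher information of the prior. It applies because the likelihood is a mixture over the data with smooth, bounded scores. The prior $\prod_l\cos^2(\pi\theta_l/2)$ on $[-1,1]^D$ has $\mathsf J_0=\pi^2D$. Bounding $\gamma$ by Corollary 1 completes the proof. ∎
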